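\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\spt}{spt}

\title[Solid barycenters of dendritic measures]{Solid barycenters of dendritic measures and the converse of Abel's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when a Wasserstein barycenter of $m$ measures carried by curves or trees in $\R^n$ can occupy positive volume. Assuming only that the limbs are Lipschitz, we prove that the solid part of a barycenter is built from abelian integrals, and that the tangent directions of the curved limbs which produce it lie on algebraic curves of degree at most $m-n$. For $n\ge3$, one generic smooth tree in the sample therefore makes every barycenter singular. Conversely, every analytic arc with algebraic tangent directions contributes to a solid barycenter. For smooth limbs, the absolutely continuous part of a barycenter can always be replaced by a one dimensional measure. The main tool is a converse of Abel's theorem for measurable relations which hold only on a set of positive measure.
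\end{abstract}

\maketitle

\section{Introduction}

This paper explains when the average of finitely many one dimensional shapes can be a solid body. The question arises from the work of Kim, Pass and Schneider \cite{KPS} on plant root systems. They model a root by a \emph{skeletal measure}, a distribution of mass along a tree of Lipschitz curves, and ask whether the barycenter of several roots still resembles a root. For their layerwise-Wasserstein distance it does, in a weak sense. For the classical Wasserstein barycenter \cite{AC} it need not: they observe that three mutually orthogonal segments in $\R^3$ have a barycenter which fills a cube.

That example does not tell us whether solid barycenters should be expected for curved limbs. A first count suggests that they should. The averages of points taken from $m\ge n$ curves in $\R^n$ typically fill a set with interior. The infinitesimal condition for a barycenter to have volume is that the identity be a nonnegative combination of the projections onto the tangent lines, and this holds for an open set of configurations once $m\ge n(n+1)/2$.

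We show that volume is nevertheless exceptional, and that it always has an algebraic cause. Up to a null set, the support of any barycenter of skeletal measures splits into countably many pieces, on each of which the transport is governed by an addition theorem for abelian integrals; see Theorem~\ref{thm:main}. On each piece, the tangent direction of every contributing limb is constant or moves on an algebraic curve of degree at most $m-n$. No regularity is assumed of the densities or of the barycenter, and the limbs need only be Lipschitz. It follows that for $n\ge 3$ a single generic smooth root makes every barycenter singular, whatever the other roots and the weights may be; see Corollary~\ref{cor:generic}.

The algebraic condition is also sufficient. An analytic arc carries a member of some finite family with a solid barycenter \emph{if and only if} its tangent directions lie on an algebraic curve; see Theorem~\ref{thm:iff}. Thus a helix can take part in a solid barycenter, while the curve $(e^y,e^{\sqrt2y},y)$ cannot. If the arc lies in no hyperplane, the family must have at least $2n-1$ members, and Example~\ref{ex:sharp} attains this number. Finally, for smooth limbs volume is never forced: the absolutely continuous part of any barycenter can be exchanged for a measure on countably many lines; see Theorem~\ref{thm:thin}. These results concern the full dimensional part of a barycenter. We do not determine when parts of dimension strictly between $1$ and $n$ occur.

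The link with algebraic geometry is as follows. The optimal map from a solid barycenter to a curve is constant along pieces of hyperplanes, so each curve defines a foliation with flat leaves. The optimal maps average to the identity, and this is an \emph{abelian relation} among the foliations. The converse of Abel's theorem, which goes back to Lie and Darboux and was extended by Griffiths \cite{Gri} and Henkin--Passare \cite{HP}, says that holomorphic foliations by hyperplanes which satisfy such a relation come from an algebraic curve; see \cite[Chapter 4]{PP}. Kisunko \cite{Kis} treats the real smooth case, and Pirio \cite{Pir} shows that measurable relations among given rational foliations are analytic. All of these results need the relation on an open set, whereas the support of a barycenter may have positive volume and no interior. We therefore prove a converse of Abel's theorem for Lipschitz foliations and measurable relations on an arbitrary set of positive measure; see Theorem~\ref{thm:abel}. To our knowledge, this theorem and the connection with barycenters are both new.

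Earlier work on the size of barycenters goes in other directions. One absolutely continuous marginal makes the barycenter absolutely continuous \cite{AC,KP}, while discrete marginals have a sparse barycenter \cite{ABM}. Pass \cite{Pas} bounds the dimension of multi-marginal optimal plans by the signatures of certain quadratic forms. For curves, those forms depend only on the angles between tangent lines, so they cannot distinguish a curved limb from a straight one. Marginals on linear subspaces, and in particular on straight segments, are covered by Delon, Gozlan and Saint-Dizier \cite{DGS}. Bertrand and Ma \cite{BM} study barycenters inside a metric graph, where the question of volume does not arise.

Section~\ref{sec:bary} states the structure theorem and reduces it to an abelian relation. Section~\ref{sec:abel} treats such relations and completes the proof. Solid barycenters are constructed in Section~\ref{sec:solid}, and Section~\ref{sec:thin} shows how to remove their solid part.

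\section{Wasserstein barycenters of skeletal measures}\label{sec:bary}

Throughout, $n\ge2$, and $|\cdot|$ denotes the Lebesgue measure of a set or the mass of a measure. Algebraic curves are complex projective curves, possibly reducible. Fix weights $\lambda_1,\dots,\lambda_m>0$ with sum $1$. A \emph{barycenter} of $\mu_1,\dots,\mu_m$ is a probability measure $\nu$ minimizing $\sum_\alpha\lambda_\alpha W_2^2(\nu,\mu_\alpha)$. We write $\nu=\nu_{ac}+\nu_s$ for its Lebesgue decomposition.

\begin{definition}[skeletal measure]
A \emph{skeleton} is a compact subset of $\R^n$ covered by countably many Lipschitz curves. A \emph{skeletal measure} is a probability measure which is absolutely continuous with respect to $\HH^1$ and whose support is a skeleton. It is \emph{smooth} if its support is covered by countably many compact embedded regular $C^2$ arcs.
\end{definition}

This includes the weak and strong skeletal root measures of \cite{KPS}. A skeleton has an approximate tangent line at $\HH^1$-almost every point, which we regard as a point of $\PP^{n-1}$. The following facts are standard; compare \cite{AC,KP}.

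\begin{lemma}\label{lem:maps}
Let $\nu$ be a barycenter of compactly supported measures $\mu_\alpha$, and let $K=\spt\nu$. There are Lipschitz maps $T_\alpha:K\to\spt\mu_\alpha$ and convex functions $\varphi_\alpha:\R^n\to\R$ such that
\[
(T_\alpha)_\#\nu=\mu_\alpha,\qquad T_\alpha(x)\in\partial\varphi_\alpha(x),\qquad \sum_\alpha\lambda_\alpha T_\alpha(x)=x\qquad(x\in K).
\]
Every probability measure $\nu'$ on $K$ with $(T_\alpha)_\#\nu'=\mu_\alpha$ for all $\alpha$ is also a barycenter.
\end{lemma}

\begin{proof}
Put $\Delta(y)=\sum\lambda_\alpha y_\alpha$. We have
\[
\sum\lambda_\alpha|x-y_\alpha|^2=|x-\Delta(y)|^2+\sum\lambda_\alpha|y_\alpha|^2-|\Delta(y)|^2.
\]
Gluing optimal plans therefore shows that the barycenters are exactly the measures $\Delta_\#\pi$, where $\pi$ maximizes $\int|\Delta|^2d\pi$ among couplings of the $\mu_\alpha$. Fix such a $\pi$ for $\nu$. By duality \cite{Kel} there are continuous $u_\alpha$ with $|\Delta(y)|^2\le\sum u_\alpha(y_\alpha)$ on $\prod\spt\mu_\alpha$, and with equality on $\spt\pi$.

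Let $y,\tilde y\in\spt\pi$ have images $x,\tilde x$. Exchanging their $\alpha$-th coordinates gives $\lambda_\alpha|y_\alpha-\tilde y_\alpha|^2\le(y_\alpha-\tilde y_\alpha)\cdot(x-\tilde x)$. So $\Delta:\spt\pi\to K$ has a Lipschitz inverse $(T_\alpha)_\alpha$. Replacing $y_\alpha$ by any $p\in\spt\mu_\alpha$ gives $2\lambda_\alpha x\cdot(p-y_\alpha)\le u_\alpha(p)-u_\alpha(y_\alpha)$. So we may take $\varphi_\alpha(x)=\max_p\,(x\cdot p-u_\alpha(p)/2\lambda_\alpha)$. Finally, $\nu'$ lifts to a coupling carried by $\spt\pi$, and such a coupling is optimal.
\end{proof}

By the theorems of Rademacher and Alexandrov, $DT_\alpha=D^2\varphi_\alpha$ exists and is positive semidefinite at almost every $x\in K$. We call $\alpha$ \emph{active} at such a point if $DT_\alpha(x)\neq0$.

\subsection{Structure of the solid part}

\begin{definition}[linear foliation]
Let $B$ be a ball of radius $\rho$, with orthonormal coordinates $x=(x_1,z)\in\R\times\R^{n-1}$ based at its center. A \emph{linear foliation} of $B$ is given by a map $\xi=(\xi^1,\dots,\xi^n):\R\to\R^n$ with $\xi^1\equiv1$ and $\rho\,\mathrm{Lip}(\xi)\le\frac12$. Its \emph{leaves} are the hyperplanes $H(t)=\{x:x\cdot\xi(t)=t\}$. For $x\in B$ we write $t(x)$ for the unique $t$ with $x\in H(t)$. Foliations $(\xi_i,t_i)$, $1\le i\le d$, are \emph{transversal} on a set if the vectors $\xi_i(t_i(x))$ are distinct at each of its points.
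\end{definition}

The map $x\mapsto(t(x),z)$ is bi-Lipschitz. Wherever $\dot\xi=d\xi/dt$ exists,
\begin{equation}\label{eq:grad}
\nabla t=\frac{\xi(t)}{1-x\cdot\dot\xi(t)}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\nu$ be any barycenter of skeletal measures $\mu_1,\dots,\mu_m$. Up to a Lebesgue null set, $\spt\nu$ is a countable union of Borel sets $A$ of the following kind. The set of active indices is constant on $A$ and is partitioned into nonempty classes $I_1,\dots,I_d$, where $n\le d\le m$. There are linear foliations $(\xi_i,t_i)$ of a ball $B\supset A$, transversal on $A$, and positive functions $a_i$, such that:
\begin{enumerate}
\item[(i)] On $t_i(B)$, the functions $\xi_i$ and $a_i$ are analytic and algebraic. Suitable primitives $G_i=\int a_i\xi_i\,dt$ satisfy the addition formula
\[
G_1(t_1(x))+\dots+G_d(t_d(x))=x\qquad\text{for all }x\in B.
\]
\item[(ii)] For $x\in A$ and $\alpha\in I_i$, the tangent line to $\spt\mu_\alpha$ at $T_\alpha(x)$ is spanned by $\xi_i(t_i(x))$. Moreover $\sum_{\alpha\in I_i}\lambda_\alpha DT_\alpha=D(G_i\circ t_i)$ on $A$.
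\item[(iii)] Those maps $[\xi_i]:t_i(B)\to\PP^{n-1}$ which are not constant take their values in a single algebraic curve of degree at most $d-n$.
\end{enumerate}
\end{theorem}

For $n\ge3$, call a skeleton \emph{transcendental} if, for every algebraic curve $Z\subset\PP^{n-1}$, the points whose tangent line belongs to $Z$ form a set of zero length.

\begin{corollary}\label{cor:generic}
Let $n\ge3$, and let $\nu$ be any barycenter of skeletal measures $\mu_1,\dots,\mu_m$.
\begin{enumerate}
\item[(a)] If at most $n-1$ of the supports fail to be transcendental, then $|\spt\nu|=0$.
\item[(b)] If one $\mu_\alpha$ is smooth and has transcendental support, then $\nu$ is singular.
\end{enumerate}
\end{corollary}

\begin{remark}
Transcendental limbs are generic. Write a limb as a graph $y\mapsto(g(y),y)$ with $g\in C^k([0,1];\R^{n-1})$ and $1\le k\le\infty$. If it is not transcendental, then for some $j$ there is a nonzero real polynomial $h$ of degree at most $j$ such that $h(g_1',g_2')$ vanishes on a set of measure at least $1/j$. For each $j$ this condition defines a closed set of maps $g$, as one sees by normalizing $h$. That set contains no sum of a polynomial map and $\epsilon(e^y,e^{\sqrt2y},0,\dots,0)$ with $\epsilon\ne0$, because the two exponentials are algebraically independent over $\R(y)$. It is therefore nowhere dense.
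\end{remark}

\begin{remark}
In the plane all directions lie on $\PP^1$, and the restriction comes from the functions $a_i$. For $C^2$ limbs, at almost every point of $A$ where $\dot\xi_i\neq0$, the weighted sum of the radii of curvature over the class $I_i$ equals $a_i|\xi_i|^3/|\dot\xi_i|$. It is thus an algebraic function of the common slope.
\end{remark}

\subsection{Reduction to an abelian relation}

The first step toward Theorem~\ref{thm:main} is to find the foliations, with no claim yet about their regularity. As with transport rays in \cite{CFM}, the Lipschitz bound comes from the fact that leaves cannot cross.

\begin{lemma}\label{lem:web}
Every Borel subset of $K=\spt\nu$ of positive measure contains a compact set $A$ of positive measure with the following properties. The active indices are constant on $A$ and form classes $I_1,\dots,I_d$. There are linear foliations of a ball containing $A$, transversal on $A$, and positive Borel functions $a_i$, such that on $A$
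\begin{equation}\label{eq:class}
\sum_{\alpha\in I_i}\lambda_\alpha DT_\alpha=a_i(t_i)\,\xi_i(t_i)\otimes\nabla t_i.
\end{equation}
For $\alpha\in I_i$, the restriction of $T_\alpha$ to $A$ is a function of $t_i$, and $\xi_i(t_i(x))$ is tangent to $\spt\mu_\alpha$ at $T_\alpha(x)$.
\end{lemma}

\begin{proof}
Fix $\alpha$ and drop it from the notation. The coarea formula for Lipschitz maps into rectifiable sets \cite[3.2.22]{Fed} states that
\begin{equation}\label{eq:coarea}
\int_E\|DT\|\,dx=\int\HH^{n-1}(E\cap T^{-1}(y))\,d\HH^1(y)\qquad(E\subset K\text{ Borel}),
\end{equation}
and that almost everywhere either $DT=0$ or the range of $DT$ is the tangent line at $T(x)$.

The fibre $T^{-1}(y)$ lies in the convex set $F_y=\{x:y\in\partial\varphi(x)\}$, on which $\varphi$ is affine. These sets have disjoint interiors, so only countably many have dimension $n$. In each of the others, the points which are not the center of an $(n-1)$-disc contained in $F_y$ form an $\HH^{n-1}$-null set. By \eqref{eq:coarea}, for almost every $x$ at which $\alpha$ is active, $F_{T(x)}$ has dimension $n-1$ and contains an open disc $D_x$ centered at $x$. The semidefinite form $D^2\varphi(x)$ vanishes along $D_x$, so it is a positive multiple of the projection onto the normal of $D_x$.

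Suppose that two such discs $D_x$ and $D_{\tilde x}$ meet. At a common point, $p\mapsto\varphi(p)-T(\tilde x)\cdot p$ attains its minimum. This function is affine on $D_x$, hence constant there. Thus $T(\tilde x)\in\partial\varphi(x)=\{T(x)\}$. Both discs then lie in $F_{T(x)}$, and so in the same hyperplane.

Pass to a subset $A$ of positive measure on which the active indices are constant, as is their partition according to the hyperplane of the disc. We may also assume that the radii are bounded below, and that the unit normals have first coordinate bounded away from zero. Shrink $A$ further, and place the origin near it. Then there is $\rho_1>0$, independent of this last shrinking, such that each disc contains the part of its hyperplane $\{p\cdot\xi=t\}$, $\xi^1=1$, lying over $\{|z|\le\rho_1\}$.

Two of these graphs belonging to the same index are disjoint or equal. Hence $\rho_1|\xi-\tilde\xi|\le|t-\tilde t|$. Thus $\xi$ is a Lipschitz function of $t$, which we extend to $\R$. This gives one linear foliation of $B_{\rho_1/2}\supset A$ for each class, and these foliations are transversal on $A$. Discs with the same $t$ meet, so $T=G\circ t$ on $A$ for some function $G$.

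Write $DT(x)=c(x)\,\xi\otimes\xi$ with $c>0$. Almost every $x\in A$ is a density point of $A$ on the line $x+\R e_1$, and is such that $\dot\xi(t(x))$ exists. On that line, $x_1$ is a bi-Lipschitz function of $t$ with derivative $1-x\cdot\dot\xi$. So $G$ has the approximate derivative $c(x)(1-x\cdot\dot\xi)\xi$ at $t(x)$. Consequently $c(x)(1-x\cdot\dot\xi)$ depends only on $t(x)$. After restricting to a compact set given by Lusin's theorem, it is a continuous function of $t(x)$. Summing over a class and using \eqref{eq:grad} gives \eqref{eq:class}.
\end{proof}

\begin{lemma}\label{lem:active}
If $\mu_\alpha$ is smooth, then $\alpha$ is active $\nu_{ac}$-almost everywhere.
\end{lemma}

\begin{proof}
Again drop $\alpha$. Let $\gamma$ parametrize one of the $C^2$ arcs, and let $E\subset K$ be the preimage of that arc under $T$. The function $\psi(s)=\max_{x\in K}(x\cdot\gamma(s)-\varphi(x))$ is semiconvex. If $T(x)=\gamma(s)$, then $x$ is a maximizer, so $x\cdot\dot\gamma(s)$ is a subgradient of $\psi$ at $s$. For almost every $s_0$, all subgradients at $s$ are $\psi'(s_0)+O(|s-s_0|)$. Since $\mu\ll\HH^1$, for $\nu$-almost every $x_0\in E$ we have $T(x_0)=\gamma(s_0)$ with such an $s_0$. For $x\in E$ near $x_0$, with $T(x)=\gamma(s)$, it follows that
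\[
|(x-x_0)\cdot\dot\gamma(s_0)|\le C|s-s_0|\le C'|T(x)-T(x_0)|.
\]
At a density point of $E$ this excludes $DT(x_0)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Let $A$ be a piece of positive measure in Theorem~\ref{thm:main}, and let $\alpha$ be active on $A$. By \eqref{eq:coarea}, $T_\alpha(A)$ has positive length. By (ii) and (iii), $\spt\mu_\alpha$ is not transcendental. At least $n$ indices are active, which proves (a). Part (b) follows from Lemma~\ref{lem:active}.
\end{proof}

\section{Abelian relations on sets of positive measure}\label{sec:abel}

We shall need to move the origin to a point $x_0\in B$. This replaces the parameter $t$ of a foliation by $t-x_0\cdot\xi(t)$, which is a bi-Lipschitz change. We transform a coefficient $a$ so that the form $a\,dt$ is unchanged, and pass to a smaller ball centered at $x_0$.

\begin{theorem}\label{thm:abel}
Let $(\xi_i,t_i)$, $1\le i\le d$, be linear foliations which are transversal on a Borel set $A$ of positive measure. Let $a_i:\R\to\R\setminus\{0\}$ be Borel functions, and suppose that for a constant vector $v$
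\begin{equation}\label{eq:rel}
\sum_{i=1}^d a_i(t_i)\nabla t_i=v\qquad\text{almost everywhere on }A.
\end{equation}
Then almost every $x_0\in A$ has the following property. When the origin is moved to $x_0$, there are analytic algebraic germs $a_i^*,\xi_i^*$ such that $(a_i,\xi_i,\dot\xi_i)=(a_i^*,\xi_i^*,\dot\xi_i^*)$ on a set of density one at $t=0$.
\end{theorem}

The proof has three parts. A blow-up argument gives Taylor expansions of all orders at $x_0$. The resulting formal solution of \eqref{eq:rel} is shown to be algebraic. A doubling inequality then forces the original functions to equal this solution exactly.

By exhaustion we may assume that $A$ is compact, that $\dot\xi_i$ exists on $t_i(A)$, that $a_i$ and $1/a_i$ are bounded there, and that \eqref{eq:rel} holds at every point of $A$. Once an origin in $A$ is chosen, we put $\ell_i=\xi_i(0)$. These vectors are pairwise non-parallel. Since $t_i(x)-\ell_i\cdot x=x\cdot(\xi_i(t_i(x))-\ell_i)$,
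\begin{equation}\label{eq:flat}
t_i(x)-\ell_i\cdot x\ \text{ has size $O(r^2)$ and Lipschitz constant $O(r)$ on }B_r.
\end{equation}

\begin{lemma}\label{lem:good}
For almost every choice of origin in $A$ there are Borel sets $E_i\subset t_i(A)$, of density one at $0$, such that $A'=\{x\in A:t_i(x)\in E_i\text{ for all }i\}$ has density one at the origin and
\begin{equation}\label{eq:dense}
\sup_{t\in E_i,\ |t|\le r}\HH^{n-1}\big(H_i(t)\cap B_r\setminus A'\big)=o(r^{n-1})\qquad(r\to0).
\end{equation}
\end{lemma}

\begin{proof}
By Fubini's theorem in the coordinates $(t_i,z)$, almost every point of $A$ is a density point of $A$ within each of its $d$ leaves. By Egorov's theorem, the convergence is uniform on compact sets $A_1\subset A$ of nearly full measure. Take the origin to be a density point of such an $A_1$. Working in a small closed ball, set
\[
E_i=\{t_i(x):x\in A_1,\ |x|\le2|t_i(x)|\}.
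\]
If $t\notin E_i$ is small, the disc $H_i(t)\cap B_{|t|}(te_1)$ misses $A_1$. Hence
\[
\int_{[-r,r]\setminus E_i}|t|^{n-1}dt\le C|B_{2r}\setminus A_1|=o(r^n).
\]
So each $E_i$ has density one at $0$, and $A'$ has density one at the origin.

If $t\in E_i$ and $|t|\le r$, then $H_i(t)$ contains a point $x\in A_1$ with $B_r\subset B_{3r}(x)$. This gives \eqref{eq:dense} with $A$ in place of $A'$. For $l\neq i$, \eqref{eq:flat} shows that $t_l$ increases at a definite rate along some direction in $H_i(t)\cap B_r$. The part of that disc where $t_l\notin E_l$ therefore has measure at most $Cr^{n-2}|[-Cr,Cr]\setminus E_l|=o(r^{n-1})$.
\end{proof}

\subsection{Linear estimates}

Fix an origin as in Lemma~\ref{lem:good}. A \emph{system} is a $d$-tuple $w$ of functions
\[
w_i(t,z)=f_i(t)+g_i(t)\cdot z,\qquad t\in E_i,
\]
with bounded Borel coefficients. Thus each $w_i$ is affine on the leaves of the $i$-th foliation. Define
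\begin{gather*}
\|w\|_r=\max_i\ \sup\{|f_i(t)|+r|g_i(t)|:t\in E_i,\ |t|\le r|\ell_i|\},\\
Sw(x)=\sum_iw_i(t_i(x),z)\quad(x\in A'),\\
A_r=\{x\in A'\cap B_{2r}:|t_i(x)|\le r|\ell_i|\text{ for all }i\}.
\end{gather*}
Vector valued systems are treated componentwise. The next two lemmas recover one summand from the others by restricting to a leaf, a device familiar from functional equations \cite{Jar}.

\begin{lemma}\label{lem:double}
There are $\theta\in(0,1)$ and $C$ such that, for all small $r$ and all systems $w$,
\[
\|w\|_r\le C\big(\|w\|_{\theta r}+\sup\nolimits_{A_r}|Sw|\big).
\]
\end{lemma}

\begin{proof}
Choose $c\in(0,\frac13)$ and $\theta<1$ with $|\ell_i\cdot\ell_l|\le(\theta-3c)|\ell_i||\ell_l|$ for $i\ne l$. Let $t\in E_i$ with $|t|\le r|\ell_i|$. The point $p=t\ell_i/|\ell_i|^2$ satisfies $|p|\le r$ and lies within $O(r^2)$ of $H_i(t)$. So $H_i(t)\cap B_{2cr}(p)$ is a disc of radius at least $cr$. By \eqref{eq:flat}, on this disc $|t_l|\le\theta r|\ell_l|$ for all $l\ne i$. By \eqref{eq:dense}, at least half of the disc lies in $A_r$, and there
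\[
|w_i(t,z)|\le\sup\nolimits_{A_r}|Sw|+2d\,\theta^{-1}\|w\|_{\theta r}.
\]
Since $w_i(t,\cdot)$ is affine, a constant multiple of the right side bounds $|f_i(t)|+r|g_i(t)|$.
\end{proof}

The second lemma is a Campanato estimate, proved by scaling in the manner of \cite{Sim}.

\begin{lemma}\label{lem:gain}
Let $0\le\sigma<\tau<\sigma+1$ with $\tau\notin\mathbb Z$. Suppose that $\|w\|_r=O(r^\sigma)$, and that on $A'$ the function $Sw$ is a polynomial plus $O(|x|^\tau)$. Then $\|w-P\|_r=O(r^\tau)$ for some system $P$ of polynomials.
\end{lemma}

\begin{proof}
Let $k=\lfloor\tau\rfloor$, and let $\mathcal P$ be the space of systems of polynomials of total degree at most $k$ in $(t,z)$. Because $E_i$ has density one at $0$, there is $r_0$ such that, for $r\le r_0$, the norm $\|P\|_r$ is comparable on $\mathcal P$ to $\sum_{q\le k}|P^{(q)}|r^q$. Here $|P^{(q)}|$ is the size of the coefficients of degree $q$. Let $P_r$ attain $\varepsilon(r)=\min_{P\in\mathcal P}\|w-P\|_r$.

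If $\varepsilon(s)\le Ms^\tau$ for $s\in[r,r_0]$, then $|P_{2s}^{(q)}-P_s^{(q)}|\le CMs^{\tau-q}$ for $s\in[r,r_0/2]$. Summing over dyadic scales gives
\begin{equation}\label{eq:growth}
\|w-P_r\|_{Rr}\le CM(Rr)^\tau\qquad(1\le R\le r_0/2r).
\end{equation}
If $\varepsilon(r)=O(r^\tau)$, the same summation shows that $P_r$ converges as $r\to0$ to the required $P$.

Suppose instead that $M_j=\sup_{1/j\le s\le r_0}\varepsilon(s)/s^\tau$ tends to infinity. Choose $r_j\in[1/j,r_0]$ with $\varepsilon(r_j)\ge M_jr_j^\tau/2$. Then $r_j\to0$ and $r_j^\tau=o(\varepsilon(r_j))$. Put
\[
u_i^j(t,z)=\frac{(w-P_{r_j})_i(r_jt,r_jz)}{\varepsilon(r_j)},\qquad t_i^j(x)=\frac{t_i(r_jx)}{r_j},
\]
with $u_i^j=0$ when $r_jt\notin E_i$. By \eqref{eq:growth}, along a subsequence the coefficients of $u^j_i$ converge locally weak-$*$ in $L^\infty$. The limit $u_i=f_i+g_i\cdot z$ satisfies
\begin{equation}\label{eq:limgrowth}
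|f_i(t)|+R|g_i(t)|\le CR^\tau\qquad\text{for }R\ge1\text{ and almost every }|t|\le R|\ell_i|.
\end{equation}

We have $\|P_{r_j}\|_{r_j}\le2\|w\|_{r_j}=O(r_j^\sigma)$. By \eqref{eq:flat}, replacing $t_i(x)$ by $\ell_i\cdot x$ in $SP_{r_j}$ therefore costs $O(r_j^{\sigma+1})$ on $B_{Rr_j}$, for each fixed $R$. Hence there are polynomials $p_j$ of degree at most $k$ with
\begin{equation}\label{eq:blow}
\sum_iu_i^j(t_i^j(x),z)=p_j(x)+o(1)\qquad\text{on }A'/r_j,
\end{equation}
uniformly on bounded sets. The $p_j$ are bounded on most of the unit ball, so we may assume that $p_j\to p$.

We use the following observation twice. Suppose that $h_j\to h$ weak-$*$ in $L^\infty(\R)$, and that $\phi_j$ converges in Lipschitz norm, on a ball, to a nonconstant affine function $\phi$. Then $h_j\circ\phi_j\to h\circ\phi$ weak-$*$. This follows by changing variables along the lines parallel to $\nabla\phi$, since the Jacobians converge uniformly.

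Applied in $\R^n$, the observation gives $\sum_iu_i(\ell_i\cdot x,z)=p(x)$ almost everywhere. Fix $i$, and for $l\ne i$ choose $b_l\perp\ell_l$ with $b_l\cdot\ell_i=1$. Apply $\prod_{l\ne i}\partial_{b_l}^2$ in the sense of distributions. This removes every term but the $i$-th. With $N=2d-2$, it shows that $f_i^{(N)}+g_i^{(N)}\cdot z+g_i^{(N-1)}\cdot b$ is a polynomial in $(t,z)$, for some constant vector $b$. (For $d=1$ no differentiation is needed.) Thus $g_i$, and then $f_i$, is a polynomial. By \eqref{eq:limgrowth}, $u\in\mathcal P$. With these representatives the limiting identity holds everywhere.

Now let $s_j\in E_i/r_j$ converge to $s$. Restrict \eqref{eq:blow} to the leaf $\{t_i^j=s_j\}$, parametrized by $z$. By \eqref{eq:dense}, it holds for all $|z|\le1$ outside a set whose measure tends to zero, and all its terms are bounded. For $l\neq i$, the observation applies to the restriction of $t_l^j$ to this leaf. So $u_i^j(s_j,\cdot)$ converges weakly to the restriction of $p-\sum_{l\ne i}u_l$ to $\{\ell_i\cdot x=s\}$, which is $u_i(s,\cdot)$. These functions are affine, so their coefficients converge.

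As $s_j$ was arbitrary, the coefficients of $u_i^j-u_i$ tend to zero uniformly on $(E_i/r_j)\cap[-|\ell_i|,|\ell_i|]$. Therefore $P_{r_j}+\varepsilon(r_j)u(\cdot/r_j)\in\mathcal P$ is within $o(\varepsilon(r_j))$ of $w$ in the norm $\|\cdot\|_{r_j}$. This contradicts the definition of $\varepsilon(r_j)$.
\end{proof}

\subsection{Formal solutions}

The next lemma is the classical part of the argument. It follows the method of Darboux and Griffiths \cite{Gri,PP}, phrased in terms of moments; compare \cite{Kis}. We include the proof because we need it for formal series, and with a bound on degrees.

Let $a_i,\xi_i$ be real formal power series in $t$, with $\xi_i^1=1$, $a_i(0)\ne0$, and the $\xi_i(0)$ distinct. Let $t_i(x)$ be the formal solution of $t=x\cdot\xi_i(t)$. For a polynomial $h$ in $n$ variables put
\[
M_h(x)=\sum_ia_i(t_i)\,h(\xi_i(t_i))\,\partial_1t_i,\qquad m_h(t)=M_h(te_1)=\sum_ia_i(t)h(\xi_i(t)).
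\]

\begin{lemma}\label{lem:formal}
Let $k\ge1$, and suppose that $M_h$ is constant whenever $\deg h\le k$.
\begin{enumerate}
\item[(a)] If $\deg h>k$, then $m_h$ is a polynomial of degree less than $\deg h-k$.
\item[(b)] Let $L$ be a real linear form separating the $\xi_i(0)$, and let $y_i=L(\xi_i)$. Then $Q(y)=\prod_i(y-y_i)$ has coefficients in $\R(t)$. Moreover $(a_i,\xi_i)=\Phi(t,y_i)$ for a rational map $\Phi$ independent of $i$, and all these series converge.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_i$ be a primitive of $a_ih(\xi_i)$, and let $F=\sum F_i(t_i)$. Since $\partial_qt_i=\xi_i^q(t_i)\partial_1t_i$, we have $\partial_1F=M_h$ and $\partial_qF=M_{\xi^qh}$. Hence $\partial_1M_{\xi^qh}=\partial_qM_h$. By induction, $\partial_1^{\,j}M_h=0$ whenever $j\ge1$ and $\deg h\le k+j$. This proves (a).

The identities $\sum_ia_iy_i^jQ(y_i)=0$, $0\le j<d$, form a linear system for the lower coefficients of $Q$. Its entries are among the polynomials $m_{L^q}$. Its determinant $\prod_ia_i\prod_{i<l}(y_i-y_l)^2$ does not vanish at $t=0$. So the coefficients of $Q$ are rational and regular at $0$. The roots are simple at $t=0$, so the $y_i$ converge by the implicit function theorem.

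Finally, let $\widetilde Q(y,y')$ be the polynomial $(Q(y)-Q(y'))/(y-y')$. Then
\[
a_ih(\xi_i)\,Q'(y_i)=\sum_la_lh(\xi_l)\,\widetilde Q(y_l,y_i).
\]
The right side is a polynomial in $y_i$ whose coefficients are $\R(t)$-linear combinations of the $m_{hL^q}$, and do not depend on $i$. Taking $h=1$ and $h=\xi^q$ gives $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abel}]
Fix an origin as in Lemma~\ref{lem:good}. Note that $x\cdot\dot\xi_i$ does not involve $x_1$. By \eqref{eq:grad}, the $i$-th term of \eqref{eq:rel} is $w_i+N_i$ evaluated at $(t_i(x),z)$, where
\[
w_i(t,z)=a_i\xi_i\,(1+x\cdot\dot\xi_i),\qquad N_i(t,z)=a_i\xi_i\,\frac{(x\cdot\dot\xi_i)^2}{1-x\cdot\dot\xi_i}.
\]
Here $w$ is a vector valued system.

\emph{Step 1: expansions of all orders.} Suppose that $\|w-P\|_r=O(r^\sigma)$ for a polynomial system $P$. This holds for $\sigma=0$. Recall that $\xi_i^1=1$ and that $1/a_i$ is bounded. It follows that on $E_i$ the functions $a_i$ and $\xi_i$ are polynomials up to $O(|t|^\sigma)$, and $\dot\xi_i$ is a polynomial up to $O(|t|^{\max(\sigma-1,0)})$.

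Compare $t=x\cdot\xi_i(t)$ with the equation in which $\xi_i$ is replaced by its polynomial approximation. The latter has an analytic solution, so $t_i(x)$ is a polynomial up to $O(|x|^{\sigma+1})$ on $A'$. The same is then true of $SP$. It is also true of $N_i(t_i(x),z)$, which contains two factors of $x$. By \eqref{eq:rel}, it is true of $S(w-P)$. Lemma~\ref{lem:gain} now improves $\sigma$ to any non-integer $\tau\in(\sigma,\sigma+1)$. By iteration, $a_i$, $\xi_i$ and $\dot\xi_i$ have asymptotic power series at $0$ along $E_i$.

\emph{Step 2: compatibility.} We claim that, for almost every origin, the series of $\dot\xi_i$ is the derivative of the series of $\xi_i$. We use a theorem of Liu and Tai \cite[Theorem 1]{LT}. Suppose that at almost every point $s_0$ of a measurable set $D$, a measurable function equals a polynomial plus $o(|s-s_0|^N)$ along a set of density one. Then it coincides with a $C^N$ function outside a subset of $D$ of arbitrarily small measure.

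Let $s=t+x_0\cdot\xi_i$ be the parameter in use before the origin was moved to $x_0$. Its series in $t$ is invertible, because the change of parameter is bi-Lipschitz. By Step~1, $\xi_i$ has expansions of all orders in $s$, along a set of density one, at $s_i(x_0)$. The theorem therefore applies on a $\sigma$-compact set $D$ which contains $s_i(x_0)$ for almost every $x_0\in A$.

The derivatives of two functions agree almost everywhere on their coincidence set, and null sets have null preimages under $s_i$. So for almost every $x_0$ and every $N$, there is a $C^N$ map $\eta$ with $(\xi_i,\dot\xi_i)=(\eta,\dot\eta)$ on a set of density one at $s_i(x_0)$. This property survives the $C^N$ change of parameter $t=s-x_0\cdot\eta(s)$, and the claim follows.

\emph{Step 3: the algebraic solution.} Truncate the series of $a_i$ and $\xi_i$ at order $N$, and form the left side of \eqref{eq:rel} from these polynomials. The result is analytic, and equals $v+O(|x|^N)$ on $A'$. Since $A'$ has density one, its Taylor series is $v$ up to terms of order $N$. Thus the full series satisfy \eqref{eq:rel} formally. This is the hypothesis of Lemma~\ref{lem:formal} with $k=1$. The series therefore converge to algebraic germs $a_i^*,\xi_i^*$, which satisfy \eqref{eq:rel} near the origin.

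\emph{Step 4: exact agreement.} Form $t_i^*,w^*,N_i^*$ from these germs, and put $u=w-w^*$. Then $\|u\|_r=O(r^\sigma)$ for every $\sigma$. For $x\in A_r$ we have, at $t=t_i(x)$,
\[
|a_i-a_i^*|+|\xi_i-\xi_i^*|+r|\dot\xi_i-\dot\xi_i^*|\le C\|u\|_r.
\]
Hence $|t_i(x)-t_i^*(x)|$ and $|(N_i-N_i^*)(t_i(x),z)|$ are at most $Cr\|u\|_r$. Subtracting the two instances of \eqref{eq:rel} gives $\sup_{A_r}|Su|\le Cr\|u\|_r$. For small $r$, Lemma~\ref{lem:double} now yields $\|u\|_r\le C\|u\|_{\theta r}$. Therefore
\[
\|u\|_r\le C^j\|u\|_{\theta^jr}\longrightarrow0\qquad(j\to\infty).
\]
So $u_i$ vanishes for all $t\in E_i$ near $0$, which is the assertion.
\end{proof}

\subsection{The degree bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By exhaustion, it suffices to find one piece of positive measure inside each set given by Lemma~\ref{lem:web}. On such a set, \eqref{eq:class} and $\sum\lambda_\alpha T_\alpha=\mathrm{id}$ give
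\begin{equation}\label{eq:matrix}
\sum_{i=1}^da_i(t_i)\,\xi_i(t_i)\otimes\nabla t_i=\Id.
\end{equation}
In particular $d\ge n$. The first row of \eqref{eq:matrix} is \eqref{eq:rel} with $v=e_1$. By Theorem~\ref{thm:abel}, after passing to a subset of positive measure in a small ball $B$, we may take $a_i$ and $\xi_i$ to be analytic and algebraic. Then \eqref{eq:matrix} holds throughout $B$ by analyticity. This proves (i) and (ii).

For (iii), represent the hyperplane $\{x\cdot\xi=b\}$ by $[b:\xi]\in\PP^n$. Let $\mathcal C$ be the Zariski closure of the set of leaves meeting $B$; it is an algebraic curve. Let $O=[1:0]$, and let $Z$ be the union of the one dimensional components of the closure of $\{[\xi]:[b:\xi]\in\mathcal C\setminus\{O\}\}$. We must show that $\deg Z\le d-n$.

Neither $\mathcal C$ nor the form of \eqref{eq:matrix} is affected by a small change of orthonormal coordinates. By Bertini's theorem, we can choose $e_1$ so that $\{\xi^1=0\}$ meets $\mathcal C\setminus\{O\}$ transversally, at $N\ge\deg Z$ smooth points. We then choose the origin so that $b\neq0$ at each of these points. By \eqref{eq:matrix}, Lemma~\ref{lem:formal} applies with $k=2$.

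Continue the roots $y_i$ analytically to large $t$. By Lemma~\ref{lem:formal}(b), the points of $\mathcal C$ with $b/\xi^1=t$ are exactly the $d$ distinct points $[1:\zeta_i]$, where $\zeta_i=\xi_i(t)/t$. The identities $\sum a_ih(\xi_i)=m_h$ persist under continuation. As $t\to+\infty$, these points converge to points of $\mathcal C\cap\{\xi^1=0\}$. At each of the $N$ transversal intersections $1/t$ is a local coordinate, so exactly one of the points converges to it. After relabeling, $\zeta_1,\dots,\zeta_N$ have distinct nonzero limits, and the other $\zeta_i$ tend to $0$.

If $h$ is homogeneous of degree $j\ge3$, Lemma~\ref{lem:formal}(a) gives
\[
\sum_ia_ih(\zeta_i)=t^{-j}m_h(t)=O(t^{-3}).
\]
Let $\Lambda$ be a linear form which separates the $N$ nonzero limits from each other and from $0$. For $i\le N$, apply this estimate to the homogeneous parts of $\Lambda(\zeta)^3\prod_{l\ne i}(\Lambda(\zeta)-\Lambda(\zeta_l))$, whose coefficients are bounded. Only the $i$-th term survives, and we get $a_i=O(t^{-3})$. Hence $a_i\xi_i\otimes\xi_i\to0$ for $i\le N$. But $\sum_ia_i\xi_i\otimes\xi_i=\Id$, by \eqref{eq:matrix} on the $x_1$-axis. So $\Id$ is a limit of matrices of rank at most $d-N$, and $N\le d-n$.
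\end{proof}

\section{Solid barycenters}\label{sec:solid}

For analytic limbs, the restriction on tangent directions found above is the only one which applies to an individual limb.

\begin{theorem}\label{thm:iff}
For a compact embedded regular analytic arc $\Gamma\subset\R^n$, the following are equivalent.
\begin{enumerate}
\item[(a)] The tangent lines of $\Gamma$ lie on an algebraic curve in $\PP^{n-1}$.
\item[(b)] Some finite family of skeletal measures, one of them carried by $\Gamma$, has a barycenter with $\nu_{ac}\ne0$.
\item[(c)] The uniform measure on some ball is a barycenter, with equal weights, of finitely many skeletal measures on analytic arcs, one of which is a subarc of $\Gamma$.
\end{enumerate}
If $\Gamma$ lies in no hyperplane, every family as in {\rm(b)} has at least $2n-1$ members.
\end{theorem}

The construction rests on two lemmas. The first turns a local identity into a barycenter.

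\begin{lemma}\label{lem:local}
Let $T_\alpha$ be $C^1$ maps on a ball $B$, with symmetric positive semidefinite Jacobians and $\sum\lambda_\alpha T_\alpha=\mathrm{id}$. Then every probability measure $\nu$ on a sufficiently small concentric ball $B'$ is a barycenter of the measures $(T_\alpha)_\#\nu$.
\end{lemma}

\begin{proof}
Write $T_\alpha=\nabla\varphi_\alpha$, with $\varphi_\alpha$ convex on $B$ and $\sum\lambda_\alpha\varphi_\alpha=|x|^2/2$. Let $\varphi_\alpha^*$ be the Legendre transform over $B$. Choose $B'$ so that $x=\sum\lambda_\alpha y_\alpha$ lies in $B$ whenever each $y_\alpha\in T_\alpha(B')$. For such points,
\[
\tfrac12|x|^2=\sum\lambda_\alpha\big(x\cdot y_\alpha-\varphi_\alpha(x)\big)\le\sum\lambda_\alpha\varphi_\alpha^*(y_\alpha),
\]
with equality if $y_\alpha=T_\alpha(x)$ for all $\alpha$. So $(T_1,\dots,T_m)_\#\nu$ maximizes $\int|\Delta|^2d\pi$ among couplings of its marginals.
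\end{proof}

The second is a variant of Scheiderer's theorem on totally real divisors \cite{Sch}.

\begin{lemma}\label{lem:divisor}
Let $X$ be a smooth connected projective curve of genus $g$ defined over $\R$, and let $J\subset X(\R)$ be an open arc. Let $D$ be an effective conjugation invariant divisor, disjoint from $J$, of degree $N\ge\max(g,1)$. For some $k\ge1$ there is a real meromorphic function with polar divisor $kD$ whose zeros are all simple and lie in $J$.
\end{lemma}

\begin{proof}
The real points of the Jacobian form a compact abelian Lie group $\mathbb G$ of dimension $g$, in which torsion points are dense. The map $J^N\to\mathbb G$, $(p_j)\mapsto[\sum p_j-D]$, is a submersion wherever no nonzero holomorphic differential vanishes at all the $p_j$. Such points exist because $N\ge g$. So we can choose one whose image has finite order $k$.

Repeat each $p_j$ exactly $k$ times. At the resulting point, the map $J^{kN}\to\mathbb G$, $(q_a)\mapsto[\sum q_a-kD]$, vanishes and is a submersion. Its zero set is locally a manifold. The tangent space contains $e_a-e_b$ whenever $q_a=q_b$, so each diagonal through the point cuts this manifold in a hypersurface. Hence the zero set contains a point with distinct entries. By Abel's theorem, $\sum q_a-kD$ is the divisor of a meromorphic function. The divisor is conjugation invariant, so a constant multiple of the function is real.
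\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Clearly (c) implies (b). Assume (b), for a family of $m$ measures. By Theorem~\ref{thm:main}, Lemma~\ref{lem:active} and \eqref{eq:coarea}, on a subset of $\Gamma$ of positive length the tangent line is constant or belongs to a curve $Z$ of degree at most $m-n$. By analyticity, either $\Gamma$ is straight or all its tangent lines lie on one irreducible component of $Z$. This gives (a). If $\Gamma$ lies in no hyperplane, that component spans $\PP^{n-1}$, so its degree is at least $n-1$. Thus $m\ge2n-1$.

Assume (a). If $\Gamma$ is straight, apply Lemma~\ref{lem:local} to multiples of the projections onto $n$ orthogonal lines. Otherwise, let $X$ be the normalization of the Zariski closure of the set of tangent lines. In suitable coordinates, the tangent direction is given by a vector $\xi$ of real meromorphic functions on $X$ with $\xi^1=1$. A subarc of $\Gamma$ corresponds, by an analytic diffeomorphism, to an open arc $J\subset X(\R)$ free of poles of $\xi$.

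Apply Lemma~\ref{lem:divisor}, with $D$ a large multiple of the sum of the polar divisors of the $\xi^q$. We obtain a function $f$ with simple zeros $p_1,\dots,p_d\in J$, whose polar divisor is at least four times that of each $\xi^q$. Use $t=f$ as a coordinate near $p_i$, and let $\xi_i(t)$ denote $\xi$ in this coordinate. This defines $d$ analytic linear foliations near the origin. The function $f-x\cdot\xi$ has the same polar divisor as $f$. For small $x$, its zeros are therefore exactly the $d$ points with coordinates $t_i(x)$.

Consider the matrix of differentials $\omega_x=\xi\otimes\xi\,df/(f-x\cdot\xi)$. By \eqref{eq:grad}, its residue at the $i$-th zero is $\xi_i(t_i)\otimes\nabla t_i$. The difference
\[
\omega_x-\omega_0=\frac{(x\cdot\xi)\,\xi\otimes\xi}{f-x\cdot\xi}\ \frac{df}{f}
\]
is holomorphic at the poles of $f$, since the first factor vanishes there. The residue theorem shows that $\sum_i\xi_i(t_i)\otimes\nabla t_i$ is a constant symmetric matrix $M$.

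Parametrize $\Gamma$ by $t$ near the point corresponding to $p_1$. Its velocity is $b(t)\xi_1(t)$ with $b\ne0$. Replacing $f$ by $-f$ if necessary, we have $b>0$. For small $\epsilon>0$, write $\Id-\epsilon M=\sum_{q=1}^nv_q\otimes v_q$ with $v_q\neq0$. For large $m$ and small $x$, every term in
\[
\Id=\frac bm\,\xi_1\otimes\nabla t_1+\Big(\epsilon-\frac bm\Big)\xi_1\otimes\nabla t_1+\sum_{i\ge2}\epsilon\,\xi_i\otimes\nabla t_i+\sum_qv_q\otimes v_q
\]
is positive semidefinite of rank one. Divide $v_n\otimes v_n$ into equal parts so that there are exactly $m$ terms. Each term is then $\frac1mDT_\alpha$, where $T_\alpha$ is an analytic submersion onto an analytic arc. The first arc can be taken in $\Gamma$. Choose the other constants of integration so that $\frac1m\sum T_\alpha=\mathrm{id}$. Lemma~\ref{lem:local} gives (c).
\end{proof}

\begin{example}\label{ex:sharp}
The number $m=2n-1$ is attained. Let $p$ be a real polynomial of degree $m$ with simple real roots $s_1,\dots,s_m$. Choose $n$ distinct roots $c_1,\dots,c_n$ of $p'$, and set
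\[
q(s)=\prod_k(s-c_k),\qquad\kappa_k=-\frac{p''(c_k)}{p(c_k)}=\sum_\alpha\frac1{(c_k-s_\alpha)^2},\qquad\eta(s)=\Big(\frac{\kappa_k^{-1/2}}{s-c_k}\Big)_{k=1}^n.
\]
For small $x$, the polynomial $p_x=p-q^2\,x\cdot\eta$ has degree $m$ and simple real roots $s_\alpha(x)$, with $\nabla s_\alpha=(q^2\eta/p_x')(s_\alpha)$. The form $\eta\otimes\eta\,(p'/p_x)\,ds$ has no residue at infinity. Since $p_x(c_k)=p(c_k)$, its residue at $c_k$ is $-e_k\otimes e_k$. Hence
\[
\sum_{\alpha=1}^m\Big(\frac{p'}{p_x'}\,\eta\otimes\eta\Big)(s_\alpha(x))=\Id.
\]

Let $\gamma_\alpha$ be a primitive of $m\,p'\eta/q^2$ near $s_\alpha$; it consists of rational functions and logarithms. With suitable constants, the maps $T_\alpha=\gamma_\alpha\circ s_\alpha$ satisfy the hypotheses of Lemma~\ref{lem:local}. So the uniform measure on a small ball is a barycenter of $2n-1$ skeletal measures on these arcs. None of the arcs lies in a hyperplane. Their tangent lines lie on a rational normal curve of degree $n-1=m-n$, so the bound in Theorem~\ref{thm:main}(iii) is attained as well.

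Translating the marginals only translates their barycenters. For a generic choice of vertical direction, we can therefore make these measures strong skeletal root measures in the sense of \cite{KPS}. In $\R^3$, five twisted analytic roots can thus average to a ball, while four cannot.
\end{example}

\section{One dimensional replacement}\label{sec:thin}

Barycenters of skeletal measures need not be unique. For smooth limbs, this freedom is always enough to remove the solid part.

\begin{theorem}\label{thm:thin}
Let $\nu=\nu_{ac}+\nu_s$ be a barycenter of smooth skeletal measures. There is a measure $\eta$, absolutely continuous with respect to length on a countable union of lines, such that $\eta+\nu_s$ is also a barycenter. In particular, a singular barycenter always exists, and a unique barycenter is singular.
\end{theorem}

This is related to Lindenstrauss's theorem that extreme doubly stochastic measures are singular \cite{Lin}, and to the sparsity theorem of \cite{ABM}. We isolate a single exchange as a lemma. Its compactness argument is familiar from additive regression \cite{BF}.

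\begin{lemma}\label{lem:swap}
Let linear foliations $(\xi_i,t_i)$ be transversal on a compact set $A$ of positive measure. There are a nonzero finite measure $\eta$ on $A$, absolutely continuous with respect to length on finitely many lines, and a bounded function $f$ vanishing off $A$, such that $\|f\|_{L^1}\le2|\eta|$ and $(t_i)_\#(f\,dx)=(t_i)_\#\eta$ for all $i$.
\end{lemma}

\begin{proof}
Intersect $A$ with a small ball about a density point. By \eqref{eq:flat}, each pair $(t_i,t_l)$ with $i\ne l$ then pushes $dx|_A$ forward to a measure with bounded density.

Let $\rho_i$ be the density of $(t_i)_\#(dx|_A)$. Remove from $A$ the set $\{\rho_i(t_i)<\delta\}$, recompute the densities, and repeat indefinitely, cycling through $i$. Each leaf is emptied at most once, so the total volume removed is at most $\delta\sum_i|t_i(A)|$. For small $\delta$ we are left with a Borel set of positive measure, again called $A$, on which $\rho_i(t_i)\ge\delta$ almost everywhere.

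Let $\mathcal E=\bigoplus_iL^2(\rho_i\,dt)$, and define $U:\mathcal E\to L^2(A)$ by $Uh=\sum h_i(t_i)$. The $i$-th component of $U^*f$ is the density of $(t_i)_\#(f\,dx)$ with respect to $\rho_i\,dt$. By the preceding two paragraphs, $U^*U$ is the identity plus a matrix of integral operators with bounded kernels. So $\ker U$ is finite dimensional, and $U^*U$ has a bounded inverse on $(\ker U)^\perp$. This inverse takes bounded functions to bounded functions.

Let $V\subset\R^{n-1}$ be a cube containing the projection of $A$. For $z\in V$, let $\eta_z$ be $|V|$ times length on $A\cap(\R\times\{z\})$. The average of $\eta_z$ over $V$ is $dx|_A$. For almost every $z$, the measure $(t_i)_\#\eta_z$ has a density $b_i(z)$ with respect to $\rho_i\,dt$, bounded uniformly in $z$. The vector $b(z)\in\mathcal E$ has average $U^*1$. For almost every $z$ it is orthogonal to $\ker U$, since $\langle b(z),h\rangle=\int Uh\,d\eta_z$.

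Choose $N$ independent uniform points of $V$, and let $\eta$ and $b$ be the corresponding averages of $\eta_z$ and $b(z)$. The expectation of $\|b-U^*1\|^2$ is $O(1/N)$, so we can make this norm as small as we like. Solve $U^*Uh=b-U^*1$ with $h\perp\ker U$, and put $f=1+Uh$ on $A$. Then $f$ is bounded and $U^*f=b$, which is the required equality of marginals. Since $f$ is close to $1$ in $L^2(A)$, we have $\|f\|_{L^1}\le2\int f\,dx=2|\eta|$ and $\eta\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
We use a maximality argument of Bishop--Phelps type. Consider pairs $(g,\eta)$ with the following properties. The function $g\ge0$ is integrable and vanishes outside the part of $K=\spt\nu$ where all indices are active. The measure $\eta\ge0$ lives on $K$ and is absolutely continuous with respect to length on countably many lines. Finally,
\[
(T_\alpha)_\#(g\,dx+\eta)=(T_\alpha)_\#\nu_{ac}\qquad\text{for all }\alpha.
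\]
By Lemma~\ref{lem:active}, $(d\nu_{ac}/dx,0)$ is such a pair.

Declare $(g,\eta)\preceq(g',\eta')$ if $\eta\le\eta'$ and $\|g'-g\|_{L^1}\le2(|\eta'|-|\eta|)$. This is a partial order. Along a chain, $|\eta|$ is increasing and bounded by $1$. So the chain converges in total variation, and its limit is an upper bound. By Zorn's lemma there is a maximal pair $(g,\eta)$.

Suppose that $\{g\ge c\}$ has positive measure for some $c>0$. Choose $A\subset\{g\ge c\}$ by Lemma~\ref{lem:web}, and then $f$ and $\eta_0$ by Lemma~\ref{lem:swap}. On $A$ every $T_\alpha$ is a continuous function of some $t_i$, so $(T_\alpha)_\#(f\,dx)=(T_\alpha)_\#\eta_0$. For small $\epsilon>0$, the pair $(g-\epsilon f,\eta+\epsilon\eta_0)$ is admissible and strictly larger, a contradiction. Hence $g=0$, and $\eta+\nu_s$ is a barycenter by Lemma~\ref{lem:maps}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} M. Agueh and G. Carlier, Barycenters in the Wasserstein space, \emph{SIAM J. Math. Anal.} 43 (2011), 904--924.

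\bibitem{ABM} E. Anderes, S. Borgwardt and J. Miller, Discrete Wasserstein barycenters: optimal transport for discrete data, \emph{Math. Methods Oper. Res.} 84 (2016), 389--409.

\bibitem{BM} J. Bertrand and J. Ma, Wasserstein barycenters on metric graphs, arXiv:2604.17924.

\bibitem{BF} L. Breiman and J. H. Friedman, Estimating optimal transformations for multiple regression and correlation, \emph{J. Amer. Statist. Assoc.} 80 (1985), 580--598.

\bibitem{CFM} L. Caffarelli, M. Feldman and R. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, \emph{J. Amer. Math. Soc.} 15 (2002), 1--26.

\bibitem{DGS} J. Delon, N. Gozlan and A. Saint-Dizier, Generalized Wasserstein barycenters between probability measures living on different subspaces, arXiv:2105.09755.

\bibitem{Fed} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{Gri} P. Griffiths, Variations on a theorem of Abel, \emph{Invent. Math.} 35 (1976), 321--390.

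\bibitem{HP} G. Henkin and M. Passare, Abelian differentials on singular varieties and variations on a theorem of Lie--Griffiths, \emph{Invent. Math.} 135 (1999), 297--328.

\bibitem{Jar} A. J\'arai, \emph{Regularity Properties of Functional Equations in Several Variables}, Springer, 2005.

\bibitem{Kel} H. G. Kellerer, Duality theorems for marginal problems, \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 399--432.

\bibitem{KP} Y.-H. Kim and B. Pass, Wasserstein barycenters over Riemannian manifolds, \emph{Adv. Math.} 307 (2017), 640--683.

\bibitem{KPS} Y.-H. Kim, B. Pass and D. J. Schneider, Optimal transport and barycenters for dendritic measures, arXiv:1910.08132.

\bibitem{Kis} V. Kisunko, The converse of Abel's theorem, Amer. Math. Soc. meeting abstract 1051-14-26.

\bibitem{Lin} J. Lindenstrauss, A remark on extreme doubly stochastic measures, \emph{Amer. Math. Monthly} 72 (1965), 379--382.

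\bibitem{LT} F.-C. Liu and W.-S. Tai, Approximate Taylor polynomials and differentiation of functions, \emph{Topol. Methods Nonlinear Anal.} 3 (1994), 189--196.

\bibitem{Pas} B. Pass, On the local structure of optimal measures in the multi-marginal optimal transportation problem, \emph{Calc. Var. Partial Differential Equations} 43 (2012), 529--536.

\bibitem{PP} J. V. Pereira and L. Pirio, \emph{An Invitation to Web Geometry}, arXiv:1107.0595.

\bibitem{Pir} L. Pirio, Abelian functional equations, planar web geometry and polylogarithms, arXiv:math/0212146.

\bibitem{Sch} C. Scheiderer, Sums of squares of regular functions on real algebraic varieties, \emph{Trans. Amer. Math. Soc.} 352 (2000), 1039--1069.

\bibitem{Sim} L. Simon, Schauder estimates by scaling, \emph{Calc. Var. Partial Differential Equations} 5 (1997), 391--407.

\end{thebibliography}

\end{document}
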